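# Low-Rank Quadratic Neural Networks Approach the Globally Best Normalized Margin and Learn from Nearly the Fewest Possible Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Li and Zhou proposed the Low-Rank DIQNN, a dendrite-inspired classifier whose outputs are sums of squares. They observed that its test accuracy follows a margin normalized by the network output. We give a distribution-free theory of this margin. First, we construct a loss whose gradient flow, from almost every initialization, ends within $\varepsilon$ of the best minimum margin of networks of any rank. On every separable dataset, a rank of order $\varepsilon^{-2}$ times the logarithm of the input size suffices. Plain cross-entropy, by contrast, has chance-level local minima on $d$-dimensional XOR up to rank $d/2-1$. Second, we prove that the margin controls the test error with no bound on the rank or the weights. With $k$ classes and margin $\gamma$, error $\alpha$ is reached from $\tilde O(\sqrt k\,d/(\gamma^2\alpha))$ samples, although even a rank-one network has $kd$ parameters. Finally, we show that no learning algorithm can use substantially fewer samples and that no substantially smaller rank is enough.

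## 1 Introduction

Dendrites combine synaptic inputs by an approximately quadratic rule [1]. Liu, Li and Zhou [2] built a classifier on this rule, the Dendritic Integration-Based Quadratic Neural Network (DIQNN). In its low-rank form, the output for class $j$ and the margin of a labeled input are

$$\Phi_j(x)=\sum_{i=1}^r\langle c_{ji},x\rangle^2,\qquad \mu(x,y)=\frac{\Phi_y(x)-\max_{j\ne y}\Phi_j(x)}{\|\Phi(x)\|_2}.\tag{1}$$

Their experiments suggest that a small rank is as good as a large one, that training drives this margin toward its optimum, and that the margin predicts generalization. They prove convergence to the optimum for the four XOR points from one initialization. For general data they bound the derivative of the average margin, under three assumptions on the trajectory. The link to test error is numerical.

Standard margin theory does not supply the missing results, because it divides by a norm of the weights. The margin (1) divides by the output at the same input. It can therefore be large when the weights are enormous and the outputs at different inputs differ by many orders of magnitude.

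We prove versions of all three suggestions. Suppose that some network of the form (1), of any rank, has margin $\gamma$ on a distribution of unit vectors in $\mathbb R^d$ with $k$ classes. Suppose also that its output norm is at least $\eta$ times its squared weight norm. We show that gradient flow on an explicit loss reaches test error $\alpha$ with rank and sample size

$$r=O\!\left(\frac1{\gamma^2}\log\frac{k\log(2/\eta)}{\alpha}\right),\qquad N=\tilde O\!\left(\frac{\sqrt k\,d}{\gamma^2\alpha}\right).\tag{2}$$

The rank involves neither $d$ nor $N$, and it is doubly logarithmic in $1/\eta$. This dependence is so weak that the assumption on $\eta$ can be dropped for finite-precision data. The sample size is optimal up to logarithmic factors, including the factor $\sqrt k$.

Section 2 reviews earlier work and Section 3 defines the loss. Section 4 states the results, first for XOR and then for general data. Section 5 concludes. The proofs are in the supplementary materials.

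## 2 Related Work

**Margin maximization by gradient flow.** For homogeneous networks, Lyu and Li [3] show that a smoothed weight-normalized margin increases once the data are fitted. The limit directions are KKT points, which need not be globally optimal. The global results for general data in [4, 5, 6] use infinite width, or exponential width with frozen neuron directions. For XOR under the uniform distribution, Glasgow [7] obtains nearly linear sample complexity with a narrow ReLU network. Table 1 compares the guarantees. Its first four rows concern other objectives, so they are not special cases of our results.

*Table 1: Overview of training guarantees.*

| Work | Data | Width or rank | Guarantee |
|---|---|---|---|
| [3] | already fitted | any | KKT point |
| [4, 5] | separable | infinite | global margin, with noise or assumed convergence |
| [6] | separable | exponential | global margin, with frozen directions |
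| [8] | arbitrary | order $d$ or $\sqrt N$ | no spurious minima of a regularized loss |
| [2] | four XOR points | 1 | optimal margin (1) from one initialization |
| This paper | separable | $O(\varepsilon^{-2}\log(\text{input size}/\varepsilon))$ | margin (1) within $\varepsilon$ of optimal, from almost every initialization |

**Quadratic networks and low-rank factorization.** Exact landscape theorems for general data require rank of order $d$ or $\sqrt N$ [8, 9]. Random projection shows that approximate solutions of logarithmic rank exist [10], but does not show that local search finds them. Indeed, direct minimization of the worst distortion has bad local minima [11].

The closest landscape results are those of Mei, Misiakiewicz, Montanari and Oliveira [12] for MaxCut-type programs, and of McRae [13, Lemma 1] for convex losses of positive semidefinite measurements. We take from them the idea of averaging the Hessian over directions supplied by a competitor, at a cost of order $1/r$. Our loss is not convex in the outputs, and the labels say nothing about the scale of the outputs. The sample weights of Section 3.2 are introduced to handle these unknown scales.

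**Generalization from margins.** Bounds such as [14, 15] depend on weight norms. Using random projections to exploit a margin goes back to Arriaga and Vempala [16]. Closest to our setting, Alon et al. [17] bound the sample complexity of Euclidean distance comparisons with a multiplicative gap. For $k=2$ our argument is of the same kind, combining a projection with a count of sign patterns.

Projecting each class separately would give $kd/\gamma^2$. We obtain $\sqrt k\,d/\gamma^2$ by letting classes share projections, using hashing and medians of means from streaming algorithms [18, 19]. The exponent is the one familiar from sketching fourth moments [20]. Normalizing outputs is an established idea in neuroscience [21] and in deep learning [22].

## 3 Low-Rank DIQNN with a normalized loss

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. Logarithms are natural.

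### 3.1 Normalized margin

The training set is $\{(x_n,y_n)\}_{n=1}^N$, with $y_n\in[k]$ and $k\ge2$. The margin (1) is unchanged by rescaling an input, so we take inputs to be unit vectors in $\mathbb R^d$.

A *network of rank $r$* is a tuple $\theta=(C_1,\dots,C_k)$ of $d\times r$ matrices. We write

$$A_j=C_jC_j^T,\qquad \Phi_j(x)=x^TA_jx,\qquad \|\theta\|^2=\sum_j\operatorname{tr}A_j .$$

Let $s(x,y)$ be the numerator in (1), and put $\mu=0$ when $\Phi(x)=0$. Write $\mu_n=\mu(x_n,y_n)$. The margin of [2] is the average $\Delta\mu=\frac1N\sum_n\mu_n$. The test error is $\operatorname{err}(\theta)=\Pr[s(x,y)\le0]$.

### 3.2 The loss

**Definition 1 (Padded margin).** For $0<\eta\le1/2$ and $\theta\ne0$, let

$$u_n=\big(\eta\|\theta\|^2,\Phi_1(x_n),\dots,\Phi_k(x_n)\big),\qquad S_n=\|u_n\|_2,\qquad T_n=\|u_n\|_1,$$

$$m_{nj}=\frac{\Phi_{y_n}(x_n)-\Phi_j(x_n)}{S_n},\qquad \mu_n^\eta=\min_{j\ne y_n}m_{nj}.$$

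We call $\mu_n^\eta$ the padded margin. A dataset or distribution is *$(\gamma,\eta)$-separable* if some network $\theta^*$, of any rank, has padded margin at least $\gamma$ on all of its points.

The padding makes the margin functions $m_{nj}$ smooth. A positive padded margin is a lower bound for $\mu_n$. Conversely, if $\mu_n\ge\gamma>0$ and $\|\Phi(x_n)\|_2\ge\eta\|\theta\|^2$, then $\mu_n^\eta\ge\gamma/\sqrt2$.

**Definition 2 (Normalized loss).** Given $\varepsilon,\alpha\in(0,1]$, set

$$\Lambda=\log\frac2\eta,\qquad \delta=\frac1{k\Lambda},\qquad \beta=\frac{10}{\varepsilon}\log\frac{2k\Lambda}{\alpha}.$$

With $\bar T$ the geometric mean of $T_1,\dots,T_N$, define

$$\mathcal L(\theta)=\frac1N\sum_{n=1}^N\omega_n\sum_{j\ne y_n}e^{-\beta m_{nj}},\qquad \omega_n=\Big(\frac{T_n}{\bar T}\Big)^{\delta}.\tag{3}$$

The *smoothed margin* is $\tilde\mu=-\beta^{-1}\log\mathcal L$.

The weights $\omega_n$ depend on $\theta$ and are differentiated with the rest of the loss. Since $\eta\|\theta\|^2\le T_n\le2\|\theta\|^2$, they lie in $[1/e,e]$. Hence

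$$\min_n\mu_n^\eta-\frac{1+\log k}{\beta}\ \le\ \tilde\mu\ \le\ \min_n\mu_n^\eta+\frac{1+\log N}{\beta}.\tag{4}$$

For $\alpha=1/N$, the two sides of (4) differ by less than $\varepsilon$.

## 4 Analyzing training and generalization of Low-Rank DIQNN

### 4.1 XOR problem

In $d$-dimensional XOR, the inputs are the points of $\{\pm1/\sqrt d\}^d$, and the class is the sign of the product of the first two coordinates. A rank-one network has $\Delta\mu=1$. Even so, cross-entropy on the raw outputs has a bad landscape.

**Theorem 1.** *For every rank $1\le r\le d/2-1$, the cross-entropy loss on $d$-dimensional XOR has a local minimum at which the two outputs are equal on every input.*

These data are $(1/\sqrt2,1/d)$-separable. By Theorem 2 below, every local minimum of (3) with $\varepsilon=1/2$ has error less than $\alpha$ once $r\ge C\log(\log(2d)/\alpha)$. For fixed $\alpha$, the change of loss thus lowers the rank needed to exclude bad minima from order at least $d$ to order $\log\log d$.

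### 4.2 General set up

Define the positive definite quadratic form

$$Q_\theta(V)=\frac1N\sum_n\frac{T_n(V)}{T_n(\theta)}$$

on parameter directions $V$. The key fact is that a large loss forces negative curvature.

**Lemma 1 (Negative curvature).** *Let the training set be $(\gamma,\eta)$-separable, let $\varepsilon<\gamma$, and let $r\ge128\beta/\varepsilon$. If*

$$\mathcal L(\theta)\ge\mathcal L_0:=4k^3\Lambda\, e^{-\beta(\gamma-\varepsilon/4)},$$

*then some $V\ne0$ satisfies*

$$\partial_V^2\mathcal L(\theta)\le-\tfrac\delta2\,\mathcal L(\theta)\,Q_\theta(V).\tag{5}$$

Call $\theta$ *good* if fewer than $\alpha N$ training points have $\mu_n<\gamma-\varepsilon$.

**Theorem 2 (Global margin maximization).** *Let the training set be $(\gamma,\eta)$-separable, let $\varepsilon<\gamma$, and let*

$$r\ge\frac{1280}{\varepsilon^2}\log\frac{2k\log(2/\eta)}{\alpha}.$$

1. *Every $\theta\neq0$ with $\nabla^2\mathcal L(\theta)\succeq0$ is good. In particular, every local minimum is good.*
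2. *Along the gradient flow $\frac{d\theta_t}{dt}=-\nabla\mathcal L(\theta_t)$, the smoothed margin is nondecreasing for all $t\ge0$. For Lebesgue-almost every $\theta_0$, the flow converges to a good network.*
3. *From every $\theta_0\ne0$, descent along directions satisfying (5) stops at a good network within $C\beta^7(k^2N\Lambda)^3$ steps. Each step solves one generalized eigenvalue problem.*

Neither the loss nor the descent uses the value of $\gamma$. For finite-precision data, the assumption involving $\eta$ can be removed. Let $\gamma^*$ be the supremum of $\min_n\mu_n$ over networks of all ranks.

**Lemma 2 (Choice of padding).** *Suppose that the inputs are proportional to integer vectors with entries of absolute value at most $2^b$, where $b\ge1$. If $\gamma^*>\varepsilon$ and $\log(1/\eta)\ge Cd^2(b+\log(kd/\varepsilon))$, then the training set is $(\gamma^*-\varepsilon,\eta)$-separable.*

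Taking equality in the condition on $\eta$, and $\alpha=1/N$ in Theorem 2, gives the following.

**Corollary 1.** *On every such training set with $\gamma^*>2\varepsilon$, and at every rank*

$$r\ge C\varepsilon^{-2}\log(Nkdb/\varepsilon),$$

*gradient flow on (3) converges from almost every initialization to a network with*

$$\Delta\mu\ge\min_n\mu_n\ge\gamma^*-2\varepsilon .$$

### 4.3 Normalized margin and test error

The next theorem does not assume separability and does not depend on how the network was trained.

**Theorem 3 (Generalization).** *Draw $N$ samples independently from any distribution. Fix $\gamma\in(0,1]$ and $\zeta\in(0,1/2]$. With probability at least $1-\zeta$, all networks of all ranks satisfy*

$$1-\operatorname{err}(\theta)\ \ge\ \Delta\mu-C\sqrt{\frac{\sqrt k\,d\log^4(2Nk)+\log(1/\zeta)}{N}},\tag{6}$$

$$\operatorname{err}(\theta)\ \le\ \frac{2\,\#\{n:\mu_n<\gamma\}}{N}+C\,\frac{\sqrt k\,d\,\gamma^{-2}\log^2(2Nk/\gamma)+\log(1/\zeta)}{N}.\tag{7}$$

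By (6), the training margin of [2] is a lower bound on test accuracy, up to a vanishing term.

The sum-of-squares form is essential here. With indefinite matrices $A_j$, interpolation gives $\Delta\mu=1$ for arbitrary labels on $d(d+1)/2$ generic inputs. A wide ReLU network with biases does the same on any number of distinct unit inputs, using one hidden neuron to isolate each input.

Apply Theorem 2 with $\varepsilon=\gamma/2$, and then (7) at margin $\gamma/2$. This gives the guarantee announced in (2).

**Theorem 4 (Learning by gradient flow).** *Let the distribution be $(\gamma,\eta)$-separable, and suppose that*

$$r\ge\frac{C}{\gamma^2}\log\frac{2k\log(2/\eta)}{\alpha},\qquad N\ge\frac C\alpha\left(\frac{\sqrt k\,d}{\gamma^2}\log^2\frac{2Nk}{\gamma}+\log\frac1\zeta\right).$$

*Run gradient flow on (3) with $\varepsilon=\gamma/2$, from an independent random initialization that has a density. With probability at least $1-\zeta$, it converges to a network with test error at most $3\alpha$.*

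### 4.4 Optimality of the sample size and the rank

**Theorem 5 (Lower bounds).** *Let $0<\gamma\le1/3$ and $\eta=1/(kd)$.*

1. *Let $d\ge\sqrt k/\gamma^2$ and $\alpha\le1/8$. Any algorithm that reaches error $\alpha$ with probability $0.99$ on every $(\gamma,\eta)$-separable distribution needs at least $c\sqrt k\,d/(\gamma^2\alpha)$ samples.*
2. *Let $k=2$ and let $d$ be even. There is a $(\gamma,\eta)$-separable distribution on which every network of rank $r$ has error at least $\frac14(1-\gamma^2)^r-Cr/d$.*

In part 2, take $d$ to be a large constant multiple of $(\gamma\alpha)^{-2}$. Then error $\alpha$ requires $r\ge c\gamma^{-2}\log\frac1{8\alpha}$. For $\alpha\le c/\log(1/\gamma)$, this matches Theorem 4. In this worst case, the rank at which gradient flow finds an accurate network is within a constant factor of the rank at which one first exists.

## 5 Conclusion

For sum-of-squares neurons, the output-normalized margin governs both training and generalization. A logarithmic rank removes the bad local minima of a suitable loss, and the sample complexity is $\sqrt k\,d/(\gamma^2\alpha)$ up to logarithmic factors.

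The training results have a limited scope. They concern one trainable quadratic layer, separable data and the loss (3). The quantity shown to increase is a smoothed minimum margin, and we make no claim that $\Delta\mu$ itself is monotone. The constants are too large to cover the ranks one to four in the CIFAR-10 experiments of [2]. Natural next questions are training with noisy labels, training several layers, and whether the dependence on $\log\log(1/\eta)$ is necessary.

---

# Supplementary materials

## A Proof of the theorem on the XOR problem

**Idea.** Spend the whole rank on irrelevant coordinates. A gain on the relevant coordinates is then outweighed by the noise it creates.

*Proof of Theorem 1.* After rescaling $\theta$, we may take $x$ uniform on $\{\pm1\}^d$, with label $y=x_1x_2$. Put

$$w=(x_1+x_2,\ x_1-x_2)/\sqrt2,\qquad z=(x_3,\dots,x_{2r+2}).$$

Then $w=\pm\sqrt2e_1$ if $y=1$, and $w=\pm\sqrt2e_2$ otherwise. The difference of the two outputs is $f=x^TWx$, where $W=A_1-A_2$ has rank at most $2r$. The loss is

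$$\mathbb E\log(1+e^{-yf})=\log2-\tfrac12\mathbb E[yf]+\mathbb E\log\cosh(f/2).$$

Let $\theta_0$ compute $\Phi_1=3\sum_{i\le r}z_i^2$ and $\Phi_2=3\sum_{i>r}z_i^2$. Then $f=0$ on the cube and the loss is $\log2$.

For $\theta$ near $\theta_0$, we have $|f|\le1$ on the cube and $\|W_{zz}^{-1}\|\le1/2$. Write $B=W_{zw}$. The block $W_{zz}$ already has rank $2r$, so $W_{ww}=B^TW_{zz}^{-1}B$. Therefore

$$\mathbb E[yf]=(W_{ww})_{11}-(W_{ww})_{22}\le\tfrac12\|B\|_F^2 .$$

The term $2z^TBw$ is orthogonal to the rest of $f$, so $\mathbb Ef^2\ge4\|B\|_F^2$. Also $\log\cosh(f/2)\ge f^2/10$ for $|f|\le1$. The loss is thus at least $\log2+(\frac25-\frac14)\|B\|_F^2\ge\log2$. ∎

The separability claimed in Section 4.1 is witnessed by $\Phi=(w_1^2,w_2^2)$. This network has $\|\theta\|^2=2$, and on unit inputs its outputs are $2/d$ and $0$.

## B Proofs under the general set up

### B.1 Proof of Lemma 1

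**Idea.** Perturb the weights by Gaussian noise whose covariance is the competitor $\theta^*$. On average, this adds a multiple of the competitor's outputs to ours, which improves the small margins. It can harm the large margins, and the harm at point $n$ is multiplied by the uncontrolled ratio $S_n^*/S_n$. The factor $\bar T^{-\delta}$ in (3) produces a gain proportional to the same ratios, and this gain absorbs the harm.

*Proof.* Stars mark quantities that belong to $\theta^*$. Let $V=(V_1,\dots,V_k)$ have independent columns, where the columns of $V_j$ have law $\mathcal N(0,A_j^*/r)$. For a smooth function $F$, define

$$\mathcal DF=\tfrac12\mathbb E\,\partial_V^2F(\theta),\qquad \Gamma(F)=\mathbb E\,(\partial_VF(\theta))^2.$$

The chain rule gives $\mathcal De^h=e^h(\mathcal Dh+\frac12\Gamma(h))$. Put

$$w_n=\frac{S_n^*}{S_n},\qquad v_n=\frac{T_n^*}{T_n},\qquad \bar v=\frac1N\sum_nv_n .$$

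Every network satisfies $S_n\le T_n\le\sqrt{k+1}\,S_n\le kS_n$. Hence $v_n\le kw_n$ and $w_n\le kv_n$. In the first three steps we fix $n$ and omit it.

*Step 1: the outputs.* Each coordinate $u_a$, $0\le a\le k$, is a quadratic form in $\theta$. Thus $\mathcal Du_a=\mathbb Eu_a(V)=u_a^*$. In particular, $\mathbb EQ_\theta(V)=\bar v$.

Let $\xi=\partial_Vu$. For $j\ge1$ we have $\xi_j=2\langle C_j^Tx,V_j^Tx\rangle$, where $V_j^Tx\sim\mathcal N(0,u_j^*I_r/r)$. So $\mathbb E\xi_j^2=4u_ju_j^*/r$. For the padding coordinate,

$$\mathbb E\xi_0^2=\frac{4\eta^2}{r}\sum_j\operatorname{tr}(A_jA_j^*)\le\frac{4u_0u_0^*}{r}.$$

The Cauchy–Schwarz and Minkowski inequalities give

$$\mathbb E\|\xi\|_2^2\le\frac{4SS^*}{r},\qquad \Gamma(T)\le\frac4r\Big(\sum_a\sqrt{u_au_a^*}\Big)^2\le\frac{4TT^*}{r}.\tag{8}$$

*Step 2: the margins.* Write $m=m_{nj}=f(u)$, where $f(u)=\langle\mathbf a,u\rangle/\|u\|_2$ and $\mathbf a=e_{y_n}-e_j$. Let $\hat u=u/S$ and $\mathbf a_\perp=\mathbf a-m\hat u$, so that $\|\mathbf a_\perp\|^2+m^2=2$. Differentiation gives

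$$\nabla f=\frac{\mathbf a_\perp}{S},\qquad \nabla^2f=-\frac{\mathbf a_\perp\hat u^T+\hat u\,\mathbf a_\perp^T+m(I-\hat u\hat u^T)}{S^2}.$$

Hence $\|\nabla f\|^2\le2/S^2$ and $\|\nabla^2f\|\le2/S^2$.

Separability gives $\langle\mathbf a,u^*\rangle\ge\gamma S^*$. Nonnegativity of the outputs gives $0\le\langle\hat u,u^*\rangle\le S^*$. With $m_+=\max(m,0)$, it follows that $\langle\nabla f,u^*\rangle\ge w(\gamma-m_+)$. Since $\mathcal Dm=\langle\nabla f,u^*\rangle+\frac12\mathbb E\,\xi^T\nabla^2f\,\xi$, (8) yields

$$\mathcal Dm\ge w\Big(\gamma-m_+-\frac4r\Big),\qquad \Gamma(m)\le\frac{8w}{r}.\tag{9}$$

*Step 3: the sample weights.* We have $\mathcal D\log T=v-\Gamma(T)/(2T^2)$. By (8),

$$\Big(1-\frac2r\Big)v\le\mathcal D\log T\le v,\qquad \Gamma(\log T)\le\frac{4v}{r}.\tag{10}$$

Averaging over $n$, and using Jensen's inequality for $\Gamma$, shows that (10) also holds for $\bar T$ and $\bar v$.

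*Step 4: the loss.* Write $\mathcal L=\frac1N\sum_{n}\sum_{j\ne y_n}e^{h_{nj}}$, where

$$h_{nj}=-\beta m_{nj}+\delta\log T_n-\delta\log\bar T .$$

Use (9), (10) and $\Gamma(F_1+F_2+F_3)\le3\sum_i\Gamma(F_i)$. This gives

$$\mathcal Dh_{nj}+\tfrac12\Gamma(h_{nj})\le\beta w_n\big((m_{nj})_+-\gamma\big)+\frac{4\beta+12\beta^2}{r}w_n+\delta v_n\Big(1+\frac{6\delta}r\Big)-\delta\bar v\Big(1-\frac{2+6\delta}{r}\Big).$$

Our parameters satisfy $\beta\varepsilon\ge16$, $\delta k\le1$ and $r\ge128\beta/\varepsilon\ge16$. The last three terms are therefore bounded as follows.

- The second term is at most $16\beta^2w_n/r\le\beta\varepsilon w_n/8$.
- The third term is at most $2\delta kw_n\le\beta\varepsilon w_n/8$.
- The fourth term is at most $-\delta\bar v/2$.

With $\tau=\gamma-\varepsilon/4>0$, we obtain

$$\mathcal D\mathcal L\le\frac1N\sum_n\sum_{j\ne y_n}\omega_nw_n\,\beta\big((m_{nj})_+-\tau\big)e^{-\beta m_{nj}}-\frac\delta2\bar v\mathcal L .$$

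For every real $m$ we have $\beta(m_+-\tau)e^{-\beta m}\le e^{-\beta\tau-1}$. Indeed, the left side is nonpositive when $m\le\tau$, and otherwise the bound follows from $te^{-t}\le1/e$. Using $\omega_n\le e$ and $w_n\le kv_n$, we conclude that

$$\mathcal D\mathcal L\le\bar v\Big(k^2e^{-\beta\tau}-\frac\delta2\mathcal L\Big)=\delta\bar v\Big(\frac{\mathcal L_0}4-\frac{\mathcal L}2\Big).$$

If $\mathcal L\ge\mathcal L_0$, then $\mathbb E\big[\partial_V^2\mathcal L+\frac\delta2\mathcal L\,Q_\theta(V)\big]\le0$. Since $V\ne0$ almost surely, some nonzero $V$ satisfies (5). ∎

### B.2 Proof of Theorem 2

We use two known facts.

- A gradient trajectory of a real analytic function that stays in a compact subset of the domain converges to a critical point [23].
- Let $g$ be a $C^1$ diffeomorphism of a manifold. Consider the points whose orbits converge to a fixed point at which $Dg$ has an eigenvalue of modulus greater than one. These points form a null set [24, Theorem 2].

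*Proof.* We first show that $\mathcal L(\theta)<\mathcal L_0$ implies that $\theta$ is good. Suppose that a fraction $\varphi$ of the points have $\mu_n^\eta<\gamma-\varepsilon$. Then $\mathcal L\ge\varphi e^{-1-\beta(\gamma-\varepsilon)}$, so

$$\varphi<4ek^3\Lambda e^{-3\beta\varepsilon/4}=4ek^3\Lambda\Big(\frac{\alpha}{2k\Lambda}\Big)^{15/2}\le\alpha .$$

All other points have $\mu_n\ge\mu_n^\eta\ge\gamma-\varepsilon$.

*Part 1* now follows from Lemma 1.

*Part 2.* The loss is nonincreasing along its gradient flow, so $\tilde\mu$ is nondecreasing.

The loss is analytic on $\{\theta\ne0\}$ and invariant under rescaling of $\theta$. Hence $\langle\theta,\nabla\mathcal L\rangle=0$, and $\|\theta_t\|$ is constant. The flow therefore exists for all real times and converges as $t\to\infty$.

Its time-one map is a diffeomorphism of $\{\theta\neq0\}$. At a critical point, the differential of this map is $\exp(-\nabla^2\mathcal L)$. By the second fact, the limit has positive semidefinite Hessian for almost every $\theta_0$. Part 1 applies.

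*Part 3.* The descent is defined as follows. If no $V\ne0$ satisfies (5), stop. Otherwise, take such a $V$, scaled so that $Q_\theta(V)=1/(kN)$, and move to the better of $\theta\pm t_0V$. The step size $t_0$ is fixed below. By Lemma 1, the descent can stop only at a good network.

The scaling gives $S_n(V)\le T_n(V)\le T_n(\theta)/k\le S_n(\theta)$. Expand

$$u_n(\theta+tV)=u_n(\theta)+t\xi+t^2u_n(V).$$

Each coordinate is a positive semidefinite form, so $|\xi_a|\le2\sqrt{u_{na}(\theta)u_{na}(V)}$. Thus $\|\xi\|_2\le2S_n(\theta)$ and $\|\xi\|_1\le2T_n(\theta)$.

It follows that $u_n(\theta+tV)/S_n(\theta)$ and $T_n(\theta+tV)/T_n(\theta)$ are quadratic polynomials in $t$ whose coefficients have norm at most $2$. For $|t|\le1/10$, their values have norm in $[3/4,5/4]$. On this interval, the first three $t$-derivatives of $m_{nj}$ and $\log T_n$ are therefore bounded by an absolute constant. Those of $h_{nj}$ are bounded by $C\beta$. Consequently there is an absolute constant $C_1\ge1$ with

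$$\Big|\frac{d^3}{dt^3}\mathcal L(\theta+tV)\Big|\le C_1\beta^3\mathcal L(\theta)\qquad\text{for }|t|\le1/\beta .$$

Take $t_0=\delta/(8C_1kN\beta^3)$. Taylor's theorem and (5) give

$$\min_\pm\mathcal L(\theta\pm t_0V)\le\mathcal L(\theta)\Big(1-\frac{\delta t_0^2}{4kN}+C_1\beta^3t_0^3\Big)=\mathcal L(\theta)\Big(1-\frac{\delta t_0^2}{8kN}\Big).$$

Since $|m_{nj}|\le1$, the loss always lies in $[e^{-\beta-1},ke^{\beta+1}]$, and $\log k\le\beta$. The number of steps is thus at most $C\beta kN/(\delta t_0^2)\le C\beta^7(k^2N\Lambda)^3$. ∎

### B.3 Proof of Lemma 2

**Idea.** Choose a basis among the inputs in order of increasing response, and shorten every very large gap between consecutive responses.

*Proof.* Choose a network with $\min_n\mu_n\ge\gamma^*-\varepsilon/3>0$. We work with the integer representatives of the inputs. Put $\Theta x=(C_j^Tx)_j$, and use the norm $[z]=(\sum_j\|z_j\|_2^4)^{1/4}$. Then $[\Theta x]^2=\|\Phi(x)\|_2$.

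Let $\iota=\varepsilon/27$. If $[z'-z]\le\iota[z]$, then by Cauchy–Schwarz the corresponding output vectors differ in Euclidean norm by at most $[z'-z][z'+z]\le3\iota[z]^2$. Their normalizations differ by at most $6\iota$. The margins therefore differ by at most $6\sqrt2\,\iota\le\varepsilon/3$.

Choose a basis $x^{(1)},x^{(2)},\dots$ of the span of the inputs greedily: $x^{(i)}$ minimizes $[\Theta x]$ among the inputs outside the span of the earlier ones. The numbers $t_i=[\Theta x^{(i)}]$ are positive and nondecreasing.

The basis matrix has Gram determinant at least $1$ and singular values at most $2^bd$. Its least singular value is thus at least $(2^bd)^{1-d}$. Put $H=(2^bd)^d$. Every input has coefficients of absolute value at most $H$ in this basis. So does the orthogonal projection of each coordinate vector onto the span.

Set $G=dH/\iota$ and

$$\lambda_1=1,\qquad \lambda_{i+1}=\lambda_i\min(1,Gt_i/t_{i+1}),\qquad t_i'=\lambda_it_i .$$

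Then $1\le t'_{i+1}/t'_i\le G$. If $i<I$ and $\lambda_i\ne\lambda_I$, then one of the intervening ratios equals $G$, so $t_i'\le t'_I/G$. Define a network $\theta'$ by $\Theta'x^{(i)}=\lambda_i\Theta x^{(i)}$, with $\Theta'=0$ on the orthogonal complement of the span.

Let $x=\sum_{i\le I}a_ix^{(i)}$ be an input with $a_I\ne0$. The greedy choice gives $[\Theta x]\ge t_I$. Hence

$$[\Theta'x-\lambda_I\Theta x]\le\sum_{i<I}H(\lambda_i-\lambda_I)t_i\le\frac{dHt_I'}{G}\le\iota\,[\lambda_I\Theta x].$$

So $\theta'$ has all margins at least $\gamma^*-2\varepsilon/3$, and $[\Theta'x]\ge t_1/2$ for every input.

After the inputs are rescaled to unit length, each output vector of $\theta'$ has norm at least $t_1^2/(4H^2)$. On the other hand,

$$\|\theta'\|^2\le\sqrt k\sum_{a=1}^d[\Theta'e_a]^2\le\sqrt k\,d\,(dHG^dt_1)^2 .$$

The ratio of $\|\theta'\|^2$ to each output norm is therefore at most $K=4\sqrt k\,d^3H^4G^{2d}$. The hypothesis on $\eta$ ensures that $\eta K\le\varepsilon/3$. Thus $\mu_n^\eta\ge\mu_n/(1+\varepsilon/3)\ge\gamma^*-\varepsilon$ for $\theta'$. ∎

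## C Proof of the theorem on test error

Define

$$\nu(x)=\max\big(\|\Phi(x)\|_\infty,\ \|\Phi(x)\|_1/\sqrt k\big),\qquad \psi_\theta(x,y)=\frac{s(x,y)_+}{\nu(x)},$$

with $\psi_\theta=0$ when $\Phi(x)=0$. Since $s\le\nu\le\|\Phi\|_2$,

$$\mu\le\psi_\theta\le\mathbf 1[s>0],\qquad\text{and}\qquad \psi_\theta=0\iff s\le0.\tag{11}$$

Let $\mathcal H(\varepsilon,N)$ be the logarithm of the largest $\varepsilon$-covering number of the class $\{\psi_\theta\}$ in the supremum norm on $N$ labeled points. Here $\theta$ ranges over networks of all ranks.

**Lemma 3 (Covering number).** *For $0<\varepsilon\le1$,*

$$\mathcal H(\varepsilon,N)\le C\sqrt k\,d\,\varepsilon^{-2}\log^2(2Nk/\varepsilon).$$

We use the following consequence of Warren's theorem [25]. A list of $M$ polynomials of degree at most two in $D$ real variables takes at most $(16eM)^D$ sign patterns in $\{-,0,+\}^M$.

**Idea.** One random linear form is shared by about $\sqrt k$ classes. Its square estimates every output with variance $O(\sqrt k\,\nu^2)$.

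*Proof. Step 1: one shared projection.* Let $q\in[k,4k)$ be a power of $4$, and let $\rho=q^{-1/2}$. Then $\rho\le1/2$ and $1/(2\sqrt k)<\rho\le1/\sqrt k$.

Evaluate a uniformly random polynomial of degree at most two over $\mathbb F_q$ at $k$ fixed distinct points. Let $\chi_j$ indicate that the $j$-th value lies in a fixed set of size $\sqrt q$. The $\chi_j$ are three-wise independent with mean $\rho$, and the vector $\chi$ takes at most $q^3$ values.

Fix $\theta$. Draw $g_j\sim\mathcal N(0,A_j)$, independently of each other and of $\chi$, and put $g=\sum_j\chi_jg_j$. For an input $x$, define

$$Z_0=\frac{\langle g,x\rangle^2}{\rho\sqrt k},\qquad Z_j=\frac{\chi_j-\rho}{\rho(1-\rho)}\langle g,x\rangle^2\quad(j\in[k]).$$

Given $\chi$, the variable $\langle g,x\rangle$ is a centered Gaussian with variance $Y=\sum_j\chi_j\Phi_j$. Hence

$$\mathbb EZ_j=\Phi_j\quad(j\in[k]),\qquad \mathbb EZ_0=\Phi_0:=\|\Phi\|_1/\sqrt k .$$

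Note that $\nu=\max_{0\le j\le k}\Phi_j$.

We have $\rho\|\Phi\|_1\le\nu$ and $\|\Phi\|_2^2\le\|\Phi\|_1\|\Phi\|_\infty$. So three-wise independence gives

$$\mathbb E\big[(Y-\chi_j\Phi_j)^2\mid\chi_j\big]\le\rho^2\|\Phi\|_1^2+\rho\|\Phi\|_2^2\le2\nu^2 .$$

Therefore $\mathbb E[\langle g,x\rangle^4\mid\chi_j]=3\,\mathbb E[Y^2\mid\chi_j]\le18\nu^2$. It follows that

$$\mathbb EZ_j^2\le72\sqrt k\,\nu^2\qquad(0\le j\le k).$$

*Step 2: medians of means.* Let $\varepsilon'=\varepsilon/8$, and let $B$ be the least odd integer with $B\ge8\log(2N(k+1))$. Take $B$ blocks, each with $\lceil288\sqrt k/\varepsilon'^2\rceil$ independent copies of $(\chi,g)$. Let $R$ be the total number of copies, and let $\hat\Phi_j$ be the median of the block means of $Z_j$.

By Chebyshev's inequality, a block mean misses $\Phi_j$ by more than $\varepsilon'\nu$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-B/8}$. A union bound gives a realization with $|\hat\Phi_j-\Phi_j|\le\varepsilon'\nu$ for all $0\le j\le k$ at all $N$ inputs. Put

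$$\hat s=\hat\Phi_y-\max_{j\in[k]\setminus\{y\}}\hat\Phi_j,\qquad \hat\nu=\max_{0\le j\le k}\hat\Phi_j,\qquad \hat\psi=\varepsilon'\,\#\{1\le i\le1/\varepsilon':\ \hat s>i\varepsilon'\hat\nu\}.$$

If $\nu=0$, then $\hat\psi=\psi_\theta=0$. Otherwise $|\hat s-s|\le2\varepsilon'\nu$ and $|\hat\nu-\nu|\le\varepsilon'\nu$, so

$$|\hat\psi-\psi_\theta|\le\varepsilon'+\frac{3\varepsilon'}{1-\varepsilon'}\le\varepsilon .$$

*Step 3: counting.* The $R$ copies of $\chi$ can be chosen in at most $q^{3R}$ ways. Once they are fixed, each block mean at each input is a quadratic polynomial in the $Rd$ coordinates of the copies of $g$. These polynomials do not depend on $\theta$.

At one input, $\hat\psi$ is determined by the signs of the polynomials $P-P'-i\varepsilon'P''$, where $P,P',P''$ are block means and $0\le i\le1/\varepsilon'$. The case $i=0$ identifies the medians and the maxima. Over all inputs there are $M\le N(B(k+1))^3(1+1/\varepsilon')$ such polynomials.

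So the vector of values of $\hat\psi$ ranges over a set of size at most $q^{3R}(16eM)^{Rd}$, and this set is an $\varepsilon$-cover. Since $R\le C\sqrt k\,\varepsilon^{-2}\log(2Nk)$, the lemma follows. ∎

*Proof of Theorem 3.* We use two standard bounds for a class of $[0,1]$-valued functions with covering entropy $\mathcal H$. Hats on $\mathbb E$ and $\Pr$ denote empirical averages. Each bound holds for the whole class with probability at least $1-\zeta/2$.

The Rademacher bound combined with Dudley's integral (see [15]) gives

$$\hat{\mathbb E}\psi-\mathbb E\psi\le C\left(\frac1N+\frac1{\sqrt N}\int_{1/N}^1\sqrt{\mathcal H(\varepsilon,N)}\,d\varepsilon+\sqrt{\frac{\log(1/\zeta)}N}\right).$$

Bartlett's relative margin bound [14], applied with the pair $(x,y)$ as input and a constant label, gives

$$\Pr[\psi\le0]\le2\,\widehat{\Pr}[\psi<\gamma]+C\,\frac{\mathcal H(\gamma/4,2N)+\log(1/\zeta)}{N}.$$

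By (11), we have $\hat{\mathbb E}\psi_\theta\ge\Delta\mu$ and $\mathbb E\psi_\theta\le1-\operatorname{err}(\theta)$. Also $\Pr[\psi_\theta\le0]=\operatorname{err}(\theta)$, and $\psi_\theta<\gamma$ implies $\mu<\gamma$. Substituting Lemma 3 proves (6) and (7). ∎

## D Proof of the lower bounds

### D.1 Sample size

**Idea.** Two classes can realize all labelings of about $\gamma^{-4}$ points in dimension about $\gamma^{-2}$. Nearly orthogonal vectors let about $k$ such pairs of classes coexist in a space only about $\sqrt k$ times larger.

*Proof of Theorem 5, part 1.* Let $\ell=\lfloor1/(9\gamma^2)\rfloor$, and let $w_{ab}=(e_a,e_b)\in\mathbb R^{2\ell}$ for $a,b\in[\ell]$. For a sign matrix $\sigma\in\{\pm1\}^{\ell\times\ell}$, define the $\ell\times2\ell$ matrices $B_\sigma^\pm=(I,\ \pm\sigma/\sqrt\ell)$. Then

$$\|B_\sigma^\pm w_{ab}\|^2=2\pm2\sigma_{ab}/\sqrt\ell .\tag{12}$$

Let $p$ be the largest odd prime with $2p^2\le k$, or let $p=1$ if there is none. Bertrand's postulate gives $p\ge c\sqrt k$.

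Let $z_1,\dots,z_{p^2}\in\mathbb C^p$ be the classical chirp vectors. Their coordinates are $p^{-1/2}\exp(2\pi\mathrm i(ut^2+vt)/p)$ for $t\in\mathbb Z_p$, with one vector for each $(u,v)\in\mathbb Z_p^2$. They are unit vectors, and the Gauss sum formula gives $|\langle z_i,z_{i'}\rangle|^2\le1/p$ for $i\ne i'$.

Name $2p^2$ of the classes $(i,\pm)$, and give the other classes zero output. Identify $\mathbb C^p\otimes\mathbb C^{2\ell}$ with $\mathbb R^{4p\ell}$. For arbitrary sign matrices $\sigma^1,\dots,\sigma^{p^2}$, set

$$\Phi_{(i,\pm)}(x)=\|(z_i^\dagger\otimes B_{\sigma^i}^\pm)x\|^2 ,$$

where $\dagger$ is the conjugate transpose. Each of these is a real positive semidefinite quadratic form of trace $4\ell$.

At $x=z_i\otimes w_{ab}$, the $i$-th pair of outputs is given by (12). Every other pair has the form (12) multiplied by a factor of at most $1/p\le1/3$. So the class $(i,\sigma^i_{ab})$ wins, and

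$$s\ge2/\sqrt\ell,\qquad \|\Phi\|_2^2\le16+p^2\cdot16/p^2=32 .$$

The hypothesis on $d$ gives $d\ge4p\ell$. Place $\lfloor d/(4p\ell)\rfloor$ copies of the construction on orthogonal subspaces, each with its own sign matrices, and use block-diagonal $A_j$. Then $\|\theta\|^2\le2pd\le kd$.

Our points have $\|x\|^2=2$. After they are normalized, the padded margin is at least

$$\frac{2/\sqrt\ell}{\sqrt{32+(2\eta\|\theta\|^2)^2}}\ge\frac1{3\sqrt\ell}\ge\gamma .$$

We have found $D\ge dp\ell/8\ge c\sqrt k\,d/\gamma^2$ points, each with two candidate labels, such that every choice of labels is $(\gamma,\eta)$-separable. Since $d>9$, we have $D\ge2$.

By [26], learning a binary class that shatters $D$ points to error $\alpha\le1/8$ with probability $0.99$ requires at least $(D-1)/(32\alpha)$ samples. Predicting a label outside the two candidates cannot reduce the error, so this bound applies here. ∎

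### D.2 Rank

*Proof of Theorem 5, part 2.* Name the classes $y=\pm1$ and give them equal probability. Let $\xi,\xi'$ be independent and uniform on the unit sphere of $\mathbb R^{d/2}$, and set

$$x=\Big(\sqrt{\tfrac{1+y\gamma}2}\,\xi,\ \sqrt{\tfrac{1-y\gamma}2}\,\xi'\Big).$$

Take the two coordinate projections as the matrices $A_\pm$. Then $s=\gamma$ and $S^2=(1+\gamma^2)/2+1/4\le1$. The distribution is therefore $(\gamma,\eta)$-separable.

A network of rank $r$ depends on $x$ only through $\Pi x$, where $\Pi=(\Pi_1,\Pi_2)$ has at most $2r$ rows, and these rows are orthonormal.

By [27], any $m$ orthonormal coordinates of a uniform point on the sphere of radius $\sqrt n$ in $\mathbb R^n$ are within total variation $Cm/n$ of a standard Gaussian vector. Apply this to $\xi$ and $\xi'$. Given $y$, the law of $\sqrt d\,\Pi x$ is then within total variation $Cr/d$ of

$$\mathcal N(0,I+y\gamma E),\qquad E=\Pi_1\Pi_1^T-\Pi_2\Pi_2^T,\qquad \|E\|\le1 .$$

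The densities $p_\pm$ of these two Gaussians satisfy

$$\int\sqrt{p_+p_-}=\det(I-\gamma^2E^2)^{1/4}\ge(1-\gamma^2)^{r/2}.$$

By Cauchy–Schwarz, $\big(\int\sqrt{p_+p_-}\big)^2\le2\int\min(p_+,p_-)$. Every test between the two Gaussians therefore errs with probability at least

$$\tfrac12\int\min(p_+,p_-)\ge\tfrac14(1-\gamma^2)^r .$$

Subtracting the total variation error completes the proof. ∎
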